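# Learning-based Admission Control in a Queue with Arbitrary Arrivals and Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Naor's admission control problem when the arrival times and potential departure times are arbitrary. The dispatcher knows neither in advance, and never sees a potential departure that finds the server idle. We assume only that $K$ customers can always be cleared in bounded time. For any number of servers, the minimax regret over $N$ arrivals is of order $\sqrt{SKN}$, up to logarithmic factors. The benchmark is the best schedule of $S$ thresholds from $\{0,\dots,K\}$, chosen in hindsight. The rate is the same as if nothing were hidden, and this fails in two neighboring models. With two customer classes, the minimax regret is of order $N^{2/3}$, up to a logarithm. With three service phases, it is $\Omega(N/\ln^3N)$.

## 1. Introduction

A dispatcher decides at each arrival whether a customer may join a queue. Every admitted customer brings a reward $R$ and costs $C$ per unit of time in the system. For the $M/M/1$ queue, Naor (1969) identified the optimal threshold. Cohen, Subramanian and Zhang (2024) showed how to learn it when the rates are unknown. Their regret is $O(1)$ if all optimal thresholds are positive, and $O(\ln^{1+\epsilon}N)$ otherwise. They asked whether small regret remains possible with general arrivals and services, and with several servers.

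Their analysis drives all policies with one stream of arrivals and one stream of *potential departures*. This coupling defines the profit of every policy on every pair of streams, so the question can be asked without any probability model. The streams may be bursty, drifting, dependent on each other, or adversarial.

Two difficulties appear. First, a dispatcher with an empty queue learns nothing about the server, and nothing observed earlier can replace the missing information. Second, the queue need not forget its past. Two copies of one threshold policy, started from different queue-lengths, may stay apart indefinitely.

**Contributions:** We determine the exponent of the minimax regret in three models. The table suppresses logarithms and all parameters except $N$.

| Model | Wasted potential departures visible | Hidden |
|---|---|---|
| One class, any number of servers | $N^{1/2}$ | $N^{1/2}$ |
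| Two classes, one server | $N^{1/2}$ | $N^{2/3}$ |
| One class, three service phases | $N^{1/2}$ | $N$ |

The positive result rests on a sample-path property of Naor's queue. On every input, a threshold policy can be replaced, at bounded expected total loss, by a randomized policy whose memory has logarithmic length. The replacement can be tracked without removing admitted customers, and it reveals how all smaller thresholds would have performed. The negative results use inputs on which an idle dispatcher loses information that the benchmark keeps in its state.

**Related work:** Regret bounds for admission control in Markovian queues were also obtained by Adler, Moharrami and Subramanian (2022), Anselmi, Gaujal and Rebuffi (2023), and Weber, Bušić and Zhu (2024). Fiat, Mansour and Nadav (2008) studied competitive ratios for delay-sensitive packets with adversarial arrivals and a known server. Adversarial scheduling is treated by Liang and Modiano (2018) and Lee and Kim (2026). Lugosi, Markakis and Neu (2017) treat the newsvendor with censored adversarial demand, where no state is carried between periods.

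The batching method of Arora, Dekel and Tewari (2012) gives regret $O(N^{2/3})$ for our problem; see Section 5.1. That exponent is optimal for bandits with switching costs (Dekel, Ding, Koren and Peres 2014). Cesa-Bianchi et al. (2026) determined the minimax regret with switching costs for every feedback graph.

A queue is not a game of this kind, because its initial state has an unbounded effect on profit. Section 3 reduces it to one with ordered actions, and we claim no novelty for the square-root rate in that abstract game. Section 4 proves the version we need, with inexact observations and a changing benchmark. It uses the fixed-share update of Herbster and Warmuth (1998), and windows proportional to weights as in Arora, Marinov and Mohri (2019).

Our reduction builds on the last-come-first-served device of Hassin (1985). Its random deadline resembles randomized ski rental (Karlin et al. 1994). The lower bounds use the multiscale walk of Dekel et al. (2014), with Laplace increments as in Dwork et al. (2010). The three-phase input realizes a form of the hidden bandit of Feige, Koren and Tennenholtz (2014) inside a queue.

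**Outline of paper:** Section 2 gives the model, the algorithm and the theorems. Section 3 contains the sample-path results. Section 4 treats Naor's queue, Section 5 treats the two neighboring models, and Section 6 concludes.

## 2. The learning problem and the main results

### 2.1. The model with arbitrary input

An *input* consists of arrival times $T_1<\dots<T_N$ and a locally finite set of potential departures. All these times are distinct. Each potential departure has a positive integer *level*. It removes one customer if the number in the system, $Q(t-)$, is at least its level. Otherwise it is *wasted*.

For a single server, all levels equal $1$. Poisson streams of equal rate with levels $1,\dots,c$ give the $c$-server queue of Knudsen (1972).

The system starts empty and has an unlimited waiting room. The profit of a policy is
$$\Pi=R\cdot\#\{\text{admitted customers}\}-C\int_0^\infty Q(t)\,dt .$$
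Some restriction on the input is needed, since a server that stops forever makes any admission infinitely costly. Fix an integer $K\ge1$ and a time $D>0$.

**Assumption (D).** For every $n$, a system that holds $K$ customers at $T_n$ and admits no more is empty at $T_n+D$.

The maps $q\mapsto q-\mathbf 1\{q\ge\ell\}$ and $q\mapsto q+\mathbf 1\{q<k\}$ are nondecreasing on the integers. Potential departures and a common threshold therefore preserve the order of two queues. In particular, (D) also applies to fewer than $K$ customers.

### 2.2. The learning system and the benchmark

The input is fixed in advance, and the dispatcher may randomize. It observes every arrival, and the time and level of every actual departure. It does not observe wasted potential departures.

A *schedule* $\mathbf k\in\{0,\dots,K\}^N$ admits customer $n$ if $Q(T_n-)<k_n$. The regret is
$$G(N)=\max_{\mathbf k}\Pi(\mathbf k)-\mathbb E\,\Pi ,$$
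where the maximum is over schedules with at most $S$ constant stretches. For $S=1$, the benchmark is the best static threshold in hindsight. The dispatcher knows $N,K,D,S,R,C$. We write
$$L=R+CD,\qquad H=\lfloor\log_2N\rfloor+1,\qquad U=(2H+1)L .$$

### 2.3. The learning algorithm

**The stack.** The dispatcher maintains a virtual system, called the stack. It has a deadline $M$, and a capacity $\kappa_n\in\{0,\dots,K\}$ chosen at each arrival.

Every customer $n$ enters the stack at $T_n$ with *rank* $1$. Her rank increases by one at each later arrival. It decreases by one at each potential departure whose level is below her rank. She leaves at the first of three events:

- She is *served* by a potential departure whose level equals her rank.
- She is *pushed out* at an arrival $m\ge n$ if her updated rank exceeds $\kappa_m$.
- She *expires* at $T_n+M$. An expiry is processed after any simultaneous event.

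Let $\tilde Q$ be the size of the stack. After the insertion and push-outs at $T_n$, the dispatcher applies the rule
$$\text{admit customer }n\iff Q(T_n-)<\tilde Q(T_n).\tag{2.1}$$

**Scores.** In a stack with constant capacity $k$ and no deadline, let $\sigma_n^k$ be the length of customer $n$'s stay, and let $e_n^k$ indicate that she is served. Both depend only on the input from $T_n$ on. Her *score* is
$$y_n^k=\begin{cases}Re_n^k-C\sigma_n^k,&\sigma_n^k\le M,\\ -C(M+D),&\sigma_n^k>M.\end{cases}$$
We will have $CM\le2HL$, so $|y_n^k|\le U$.

A *round* consists of $K$ consecutive arrivals. For an interval $I$ of rounds, put $Z_k(I)=(KU)^{-1}\sum_{n\in I}y_n^k$. By Proposition 3.3 below, holding capacity $m$ throughout $I$ provides estimates with
$$|\tilde Z_k(I)-Z_k(I)|\le1\qquad\text{for all }k\le m.\tag{2.2}$$

**Duels.** A *duel* between capacities $i\le k$ on rounds $1,\dots,\ell$ begins with a fair coin toss.

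- On heads, set $s=0$ and draw $x$ uniformly from $[0,4\ell]$.
- On tails, set $x=0$ and draw $s$ uniformly from $\{0,\dots,\ell-1\}$.

Use $k$ from round $s+1$ through the first round $t$ with $\tilde Z_k((s,t])-\tilde Z_i((s,t])<-x-2$, or through round $\ell$ if there is none. Use $i$ in the other rounds.

**Batches.** Let $B=2^J$ be the least power of two that is at least $\max\{2,\sqrt{N/(SK)}\}$. Set $p=1/(4J)$ and $\eta=p^2/(32B)$. A *batch* consists of $B$ rounds; the last batch is padded with zero scores. For $0\le j<J$, a batch splits into $2^j$ consecutive *$j$-windows* of $B2^{-j}$ rounds each.

For a positive probability vector $w$ on $\{0,\dots,K\}$, let $P_k=\sum_{m\ge k}w_m$. The *depth* of $k$ is $j(k)=\min\{J,\lfloor\log_2(1/P_k)\rfloor\}$. With $|\cdot|$ denoting length, define the probability vectors
$$\nu_j(k)=2^j\big|(P_{k+1},P_k]\cap(0,2^{-j}]\big|,\qquad \beta(k)=2\big|(P_{k+1},P_k]\cap(\tfrac12,1]\big|,$$
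$$a_j=(1-2^{-j})\beta+2^{-j}\nu_{j+1},\qquad b_j=(1-2^{-j-1})\beta+2^{-j-1}\nu_j .$$
We have $\beta+\nu_1=2w=2\nu_0$, and $2^{-j}\nu_j$ is nonincreasing in $j$. Hence $a_j,b_j\le2w$, and
$$\rho=2\Big(w-p\sum_{j<J}(a_j+b_j)\Big)$$
is also a probability vector.

**Algorithm 1.** Draw $M$ once, with
$$\mathbb P[M=2hL/C]=\frac{2^{h-1}}{2^H-1},\qquad h=1,\dots,H .$$
Start with uniform $w$, and admit customers by (2.1). In each batch, do the following.

1. With probability $1/2$, hold a capacity drawn from $\rho$. Otherwise, choose uniformly among the $2J$ experiments below, where $0\le j<J$. In each experiment, draw $i\sim\beta$ and a uniform $j$-window $I$, and hold $i$ outside $I$. All draws are independent.
   - *Survey $j$:* draw $m\sim\nu_{j+1}$ and hold $m$ in $I$.
   - *Duel $j$:* draw $k\sim\nu_j$ and run the duel between $\min(i,k)$ and $\max(i,k)$ in $I$.
2. For every $k$, set
$$\hat Z_k=\begin{cases}2B,&j(k)=J,\\ 2^jp^{-1}\big(\tilde Z_k(I)-\tilde Z_i(I)+2\big),&j(k)=j<J\text{ and survey }j\text{ was run},\\0,&\text{otherwise.}\end{cases}$$
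3. Let $v_k=w_ke^{\eta\hat Z_k}/\sum_mw_me^{\eta\hat Z_m}$. Replace $w_k$ by $\frac{N}{N+1}v_k+\frac1{(N+1)(K+1)}$.

If $\nu_{j+1}(m)>0$, then $P_{m+1}<2^{-j-1}$. Hence $m$ is at least as large as every capacity of depth $j$ and every capacity in the support of $\beta$. So (2.2) provides the estimates used in Step 2.

The same observation shows that $i\le k$ in duel $j$ when $j\ge1$. For $j=0$, the window is the whole batch. Thus the capacity changes at most three times per batch, counting a change at its start.

### 2.4. Main results: Minimax regret in the three models

Throughout, $c$ denotes a positive absolute constant that may change from line to line.

**Theorem 2.1.** *Let $N\ge\max\{2,SK\}$. On every input satisfying (D), Algorithm 1 has*
$$G(N)\le c\,(R+CD)\sqrt{SKN}\,\ln^4N .$$
*If $D\ge2R/C$, then every dispatcher has $G(N)\ge R\sqrt{SKN}/9$ on some single-server input satisfying (D). This lower bound holds even if wasted potential departures are visible.*

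For a server of rate $\mu$, Naor's thresholds are at most $R\mu/C$, and that many customers are cleared in a time of about $R/C$. So the natural regime is $CD\asymp R$. There the two bounds agree, up to logarithms, in all parameters.

The next two models have one first-in-first-out server and $S=1$. In the *two-class model*, each arrival has a visible class $a\in\{1,2\}$ and reward $R_a\in[0,R]$. The benchmark is the best pair of class thresholds in $\{0,\dots,K\}^2$.

**Theorem 2.2.** *In the two-class model with fixed $K,R,C,D$, some dispatcher has $G(N)=O(N^{2/3})$ uniformly over inputs satisfying (D). For $K=1$, $R_1=R_2=R$, $D=4R/C$ and all large $N$, every dispatcher has*
$$G(N)\ge cRN^{2/3}/\ln N$$
*on some such input.*

In the *three-phase model*, there is one class, and each service passes through phases $1,2,3$. The input has a stream of potential completions for each phase. A potential completion of type $a$ advances the customer in service if she is in phase $a$. Otherwise it is wasted and hidden. Poisson streams of equal rate give Erlang service times.

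**Theorem 2.3.** *In the three-phase model with $K=1$ and all large $N$, every dispatcher has*
$$G(N)\ge cRN/\ln^3N$$
*on some input for which any service begun at an arrival time lasts at most $20R/C$.*

## 3. Preliminary results

**Proposition 3.1.** *The customers in the stack always have ranks $1,\dots,\tilde Q(t)$, from youngest to oldest. A stack with constant capacity $k$ and no deadline, started empty, has the same size and departure times as a queue started empty under threshold $k$.*

*Proof.* We use induction over events. An arrival inserts rank $1$ and shifts the other ranks up. Push-outs and expiries remove the oldest customers, who hold the highest ranks. A potential departure of level $\ell\le\tilde Q$ removes rank $\ell$ and shifts the higher ranks down. This proves the first claim.

With constant capacity and no deadline, an arrival changes the size to $\min\{\tilde Q+1,k\}$. A potential departure of level $\ell$ lowers it by $\mathbf 1\{\tilde Q\ge\ell\}$. These are the dynamics of threshold $k$. ∎

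An expiry can lose a reward. The next proposition shows that, on average over $M$, the holding cost saved makes up for this loss.

**Proposition 3.2.** *For every schedule $\mathbf k$ with at most $S$ stretches,*
$$\Pi(\mathbf k)\le\mathbb E\sum_{n=1}^Ny_n^{k_n}+2SKU+L .$$

*Proof.* Fix $n$ and $k$, drop these indices, and put $f_h=\mathbf 1\{\sigma>2hL/C\}$. The difference $y-(Re-C\sigma)$ is zero if $\sigma\le M$, and is at least $C(\sigma-M)-L$ otherwise. For $M=2hL/C$, it is therefore at least $L(2f_{h+1}-f_h)$. The average telescopes:
$$\mathbb Ey-(Re-C\sigma)\ge\frac{L}{2^H-1}\sum_{h=1}^H\big(2^hf_{h+1}-2^{h-1}f_h\big)\ge-\frac L{2^H-1}\ge-\frac LN.\tag{3.1}$$

Consider a stretch $a\le n\le b$ with threshold $k$, and set $T_{N+1}=\infty$. Credit rewards at admission. A threshold-$k$ queue started empty at $T_a$ is never longer than the schedule's queue during $[T_a,T_{b+1})$. It therefore admits everyone whom the schedule admits, and earns at least as much in this interval.

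By Proposition 3.1, the profit of this queue is at most the sum of two contributions. Each customer who leaves the corresponding stack before $T_{b+1}$ contributes $Re_n^k-C\sigma_n^k$. Each of the at most $K$ remaining customers contributes $R$. Apply (3.1) to the first group and $R\le\mathbb Ey_n^k+2U$ to the second, and sum over the stretches. ∎

**Proposition 3.3.** *For any adaptively chosen capacities, rule (2.1) can be implemented from the dispatcher's observations, and (2.2) holds. On every sample path,*
$$\Pi\ge\sum_{n=1}^Ny_n^{\kappa_n}-3KU\cdot\#\{\text{capacity changes}\}.$$

*Proof.* We first show that $\tilde Q\le Q\le K$. Potential departures and expiries preserve these inequalities. An arrival raises $\tilde Q$ by at most one, so (2.1) preserves them too, and $Q=\tilde Q$ right after an admission. Consequently, every potential departure that affects the stack is an actual departure. The stack can therefore be updated online, and the number of admissions is at least the number of customers served in the stack.

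The excess $Q-\tilde Q$ increases by one at an expiry, by at most $K$ at a capacity change, and at no other event. If it is positive at time $t$, then by (D) the last admission occurred after $t-D$. The excess was zero at that admission, so it is at most the sum of its upward jumps in $(t-D,t]$. Integrating,
$$\int_0^\infty(Q-\tilde Q)\,dt\le D\big(\#\{\text{expiries}\}+K\cdot\#\{\text{changes}\}\big).$$
Hence $\Pi\ge\sum_n\hat y_n-CDK\cdot\#\{\text{changes}\}$, where
$$\hat y_n=R\,\mathbf 1\{n\text{ is served}\}-C\cdot(\text{her stay in the stack})-CD\,\mathbf 1\{n\text{ expires}\}.$$
We have $|\hat y_n|\le U$. Moreover, $\hat y_n=y_n^{\kappa_n}$ unless $n$ is in the stack just before a change. Each change affects at most $K$ customers, and $CD\le U$. This gives the stated inequality.

Finally, suppose that capacity $m$ is held throughout $I$. Just before the next arrival, all but at most $K$ customers of $I$ have left the stack. For each of those who left, the dispatcher knows her rank path up to her exit. That path determines $y_n^k$ for all $k\le m$, since with capacity $k$ she would have left no later. Summing over these customers gives (2.2). ∎

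**Remark 3.1.** Suppose that a single server has at most $K$ potential departures in any closed interval of length $R/C$. A customer whose rank exceeds $K$ must then wait more than $R/C$ longer to be served. By Proposition 3.1, no static threshold above $K$ beats threshold $K$. On such inputs, Theorem 2.1 compares with all static thresholds.

## 4. Single-class case

We condition on $M$, so that the scores are deterministic. The *gain* in a round $t$ is $Z_\kappa(\{t\})$, where $\kappa$ is the capacity used.

### 4.1. Gain from a duel

A survey of a long window produces a noisy estimate when the capacities perform very differently there. On such a window, a duel beats the average of its two contestants by enough to pay for the noise.

**Lemma 4.1.** *The expected gain of a duel between $i\le k$ on a window $I$ of $\ell$ rounds is at least*
$$\frac{Z_i(I)+Z_k(I)}2+\frac{(Z_k(I)-Z_i(I))^2}{16\ell}-6 .$$

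*Proof.* Let $X(t)=Z_k((0,t])-Z_i((0,t])$, whose increments lie in $[-2,2]$. Put $d=-\min_{0\le t\le\ell}X(t)\le2\ell$ and $u=X(\ell)+d\ge0$. Let $\Gamma$ be the gain minus $Z_i(I)$.

The observed differences have error at most $2$. If $t$ is the last round in which $k$ is used, then $X(t-1)-X(s)\ge-x-4$. Thus $\Gamma\ge-x-6$ always. If $X(t)-X(s)\ge-x$ for all $t\ge s$, then the duel never stops, and $\Gamma=X(\ell)-X(s)$.

On heads, these two facts give
$$\mathbb E\Gamma\ge X(\ell)-6+\frac1{4\ell}\int_0^d\big(-x-X(\ell)\big)dx=X(\ell)-6+\frac{d^2-2ud}{8\ell}.$$

On tails, for $0<z<u$ let $s_z$ be the last $t$ with $X(t)<X(\ell)-z$. Then $s_z<\ell$, and the duel started at $s_z$ never stops and has $\Gamma>z$. A given $s$ equals $s_z$ for a set of $z$ of length at most $2$. So the values of $\Gamma$ at these starting points sum to at least $\frac12\int_0^uz\,dz$. Therefore $\mathbb E\Gamma\ge u^2/(4\ell)-6$.

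Average the two bounds and use $d^2-2ud+2u^2\ge(u-d)^2=X(\ell)^2$. ∎

### 4.2. Regret accumulated in each batch

Write $Z_k^b$ for $Z_k$ evaluated on batch $b$, and let $n_B$ be the number of batches.

**Proposition 4.1.** *For any fixed sequence $k(1),\dots,k(n_B)$ with at most $S-1$ changes,*
$$\sum_bZ_{k(b)}^b-\mathbb E[\text{total gain}]\le\frac{S\ln((N+1)(K+1))+1}\eta+(4J+6)\,n_B .$$

*Proof.* Fix a batch, condition on the past, and omit $b$. Put $Z_\beta=\sum_i\beta(i)Z_i$ and
$$V=\sum_{j<J}\ \sum_{j\text{-windows }I}\ \sum_{i,k}\beta(i)\nu_j(k)\big(Z_k(I)-Z_i(I)\big)^2 .$$
Survey $j$ has expected gain $\langle a_j,Z\rangle$. In duel $j$, the rounds outside the window and the first term of Lemma 4.1 together contribute $\langle b_j,Z\rangle$. The definition of $\rho$ then gives
$$\mathbb E[\text{gain}]\ge\langle w,Z\rangle+\frac{pV}{16B}-\frac32.\tag{4.1}$$

In Step 2, the quantity $\tilde Z_k(I)-\tilde Z_i(I)+2$ exceeds $Z_k(I)-Z_i(I)$ by a number in $[0,4]$. Also $|Z_k-Z_\beta|\le2B$. Hence, at every depth,
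$$Z_k-Z_\beta\le\mathbb E\hat Z_k\le Z_k-Z_\beta+4\cdot2^{j(k)}.\tag{4.2}$$
If $k$ has depth $j$, then $w_k=2^{-j}\nu_j(k)$. So the capacities of depth $j$ have total weight at most $2^{-j}$, and
$$\sum_kw_k\mathbb E\hat Z_k\le\langle w,Z\rangle-Z_\beta+4(J+1),\qquad\sum_kw_k\mathbb E\hat Z_k^2\le\frac{2V+32B}p+4B .$$

Let $\Phi=\eta^{-1}\ln\sum_kw_ke^{\eta\hat Z_k}$. Since $|\hat Z_k|\le4B/p\le1/\eta$, we may use $e^z\le1+z+z^2$. With (4.1), this gives
$$\mathbb E\Phi\le\langle w,Z\rangle-Z_\beta+4(J+1)+\frac{pV}{16B}+\frac12\le\mathbb E[\text{gain}]-Z_\beta+4J+6 .$$
Combining this with the first inequality in (4.2), we obtain
$$Z_k-\mathbb E[\text{gain}]\le\mathbb E[\hat Z_k-\Phi]+4J+6.\tag{4.3}$$

Now $\eta(\hat Z^b_k-\Phi^b)=\ln(v_k^b/w_k^b)$. Sum this identity along $k(b)$, pairing $v^b_{k(b)}$ with $w^{b+1}_{k(b+1)}$. By Step 3, their ratio is at most $1+1/N$ when $k(b+1)=k(b)$, and at most $(N+1)(K+1)$ otherwise. The two unpaired factors contribute at most $\ln(K+1)$. Since $n_B\le N$, the sum is at most $S\ln((N+1)(K+1))+1$. Summing (4.3) finishes the proof. ∎

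### 4.3. Proof of Theorem 2.1

**Upper bound.** Fix a schedule. In each batch, replace it by its value at the first arrival of that batch. This alters at most $S-1$ batches, so it changes $\sum_ny_n^{k_n}$ by at most $2SBKU$. Propositions 3.2, 3.3 and 4.1 give
$$G(N)\le KU\Big[512J^2B\big(S\ln((N+1)(K+1))+1\big)+(4J+15)n_B+2SB+2S\Big]+L .$$
Here $U=O(L\ln N)$, $J=O(\ln N)$, $B\le2\sqrt{N/(SK)}$ and $n_B\le\sqrt{SN/K}+2$. The bound follows.

**Lower bound.** Split the arrivals into blocks of $K$, with one smaller block if needed. Start the blocks $2R/C$ apart. The arrivals of a block lie in an interval of length $\delta$. They are followed by $K$ potential departures, which lie in the translate of that interval by $R/(2C)$ or by $3R/(2C)$. An independent fair coin makes this choice for each block. For small $\delta$, (D) holds.

Up to a total error of $CN\delta$, each admitted customer earns $\pm R/2$, according to the coin of her block. That coin is independent of her admission, so every dispatcher has expected profit at most $CN\delta$.

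Take $S$ consecutive groups of $n=\lfloor N/(SK)\rfloor\ge N/(2SK)$ blocks. Let the schedule use the better of the thresholds $0$ and $K$ in each group, and keep its last threshold afterwards. By Khintchine's inequality, a sum of $n$ fair signs has expected positive part at least $\sqrt{n/8}$. The schedule's expected profit is therefore at least
$$\frac{SKR}2\sqrt{n/8}-CN\delta\ge\frac R8\sqrt{SKN}-CN\delta .$$
Taking $\delta$ small proves the claim. ∎

**Remark 4.1.** If wasted events were visible, the models of Theorems 2.2 and 2.3 would also admit regret of order $\sqrt N$, up to logarithms. Every benchmark policy could then be simulated. To start copying one, reject customers until the system is empty, and then admit those whom it admits. It admits only $O(K)$ customers during the emptying, and each copied customer leaves no later than she does under that policy. Proposition 4.1 therefore applies, with the benchmarks' profits per customer as scores. The lower bound above carries over by using a single class, or by placing the three phase completions in immediate succession.

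## 5. Two-class and three-phase cases

### 5.1. Upper bound in Theorem 2.2

Split the arrivals into batches of $B=\lceil N^{1/3}\rceil$. In each batch, choose a pair of thresholds. Reject customers until the system is empty, and then follow the chosen pair. Credit rewards at admission.

Emptying takes at most $K$ potential departures and costs at most $CKD$. Meanwhile, the benchmark using the same pair admits at most $2K$ customers. From then on, our queue is no longer than the benchmark's, and we admit everyone whom it admits. Thus, whatever the earlier choices, each pair would earn at least its benchmark's profit in the batch, minus $2KL$.

Choose the pairs by Exp3 (Auer et al. 2002). With $n$ plays, $A$ actions and rewards in an interval of length $b$, its expected regret against each fixed action is $O(b\sqrt{nA\ln A})$. This holds even if rewards depend on earlier choices. Here $b=O(B)$, so $G(N)=O(\sqrt{NB}+N/B)=O(N^{2/3})$. ∎

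### 5.2. Common ingredients of the lower bounds

We use random inputs, and may condition on the dispatcher's internal randomness.

**Slots.** In both constructions, customer $i$ arrives at the start of slot $i$. A customer who is not in service at the start of a slot makes no progress during it. Slots after the $N$th have the same length $\delta$ as slot $N$, and always advance the service.

Let $z_i$ indicate that the server is occupied at the start of slot $i$, after the admission decision. The *slot profit* counts the rewards at departures in slots $1,\dots,N$. In each of these slots, it charges only for the customer in service at its start.

The true profit exceeds the slot profit by at most $R(1+R/(C\delta))$. Indeed, waiting only adds costs, and the $j$th customer to leave after slot $N$ stays at least $j-1$ further slots. For the benchmark, where $K=1$, the two profits differ by $O(R)$. These errors will be $O(RH)$, so we work with slot profits.

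A dispatcher that lets nobody wait can reproduce any dispatcher's sequence $(z_i)$, with the same observations. We therefore assume that nobody waits.

**A multiscale walk.** For an integer $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. Put $W_0=0$ and $W_t=W_{t^-}+\xi_t$, where the $\xi_t$ are independent with density $6He^{-12H|x|}$. Write $[x]$ for the projection of $x$ onto $[-1,1]$.

**Lemma 5.1.** *Each integer lies in at most $H$ of the intervals $(t^-,t]$ with $t\le N$. Moreover, $\mathbb P[\max_{t\le N}|W_t|>1/2]\le2/N^2$.*

*Proof.* These are distinct dyadic intervals with at most $H$ different lengths, which gives the first claim. Each $W_t$ with $t\le N$ is a sum of at most $H$ increments, and $\mathbb Ee^{\pm6H\xi_t}=4/3$. By Markov's inequality, the probability is at most $2N(4/3)^He^{-3H}\le2\cdot4^{-H}$. ∎

Slot profits are $O(RN)$ in absolute value. Events of probability $O(N^{-2})$ therefore affect the expectations below only by $O(R)$.

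### 5.3. Lower bound in Theorem 2.2

We construct two benchmark policies such that changing between them is costly, and following either one reveals little about which is better.

**The input.** Choose units with $R=2$ and $C=1$. Slots have length $4$, and the class of customer $i$ is the parity of $i$.

Fix a small absolute constant $q>0$. Let $(x_i)$ be the stationary Markov chain on $\{0,1\}$ that moves from $0$ to $1$ surely, and from $1$ to $0$ with probability $q$. Slot $i$ has a potential departure exactly when $x_i=1$, so (D) holds with $D=8$. The departure is *early*, at offset $1$, or *late*, at offset $3$. An occupied slot thus earns $1$, $-1$ or $-4$.

Let $\chi$ be a fair sign, with $\chi$, $W$ and $(x_i)$ independent. Put $A=1/10$ and $\varepsilon=N^{-1/3}/H$. Given $W$, $\chi$ and the past, choose the probability that a departure is early so that an occupied slot has mean profit
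$$\mu_i=A(1-x_{i-1})+\sqrt q\,(1-x_{i-2})+x_{i-1}\Big(q^2\big[W_{\lceil i/2\rceil}+\varepsilon\chi(-1)^i\big]-qA\Big).$$
For small $q$, this probability lies in $[0.4,0.6]$.

Let policy $+1$ admit only even customers and policy $-1$ only odd ones, in each case when the server is free. Both are benchmark policies. When the server is free at arrival $i$, exactly one of them agrees with the dispatcher's decision; call it $m_i$. Otherwise put $m_i=m_{i-1}$. A *switch* is an index $i\ge2$ with $m_i\ne m_{i-1}$. Let $\Sigma$ be the number of switches.

**Step 1: a formula for the profit.** Condition on $\chi$ and on $W$, with $\max_{t\le N}|W_t|\le1/2$. If $x_{i-1}=1$, the server is free at arrival $i$. If $x_{i-1}=0$, it is idle in slot $i$ only when customers $i-1$ and $i$ are both rejected, which is a switch. So for $i\ge2$,
$$z_i=x_{i-1}\frac{1+m_i(-1)^i}2+(1-x_{i-1})\big(1-\mathbf 1\{i\text{ is a switch}\}\big).\tag{5.1}$$
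Put $\pi_i=q^2[W_{\lceil i/2\rceil}]$ and $g_i=\sqrt q(1-x_{i-2})+x_{i-1}(\pi_i-qA)$. Then
$$x_{i-1}\mu_i=g_i+q^2\varepsilon\chi(-1)^ix_{i-1},\qquad(1-x_{i-1})\mu_i=A(1-x_{i-1}).$$

Let $\bar q=q/(1+q)$ and $n_i=1-x_i-\bar q$. Write $\mathbb E_i$ for expectation given everything before slot $i$, so that $\mathbb E_in_i=-qn_{i-1}$. Define $\psi_i=\alpha_i+\sqrt q\,n_{i-2}+\lambda_in_{i-1}$, where
$$\alpha_i=\tfrac12\big(\sqrt q\,\bar q-(1-\bar q)qA\big)+(1-\bar q)\pi_i\mathbf 1\{i\text{ even}\},\qquad\lambda_i=\sum_{j\ge i}q^{j-i}\big(qA-\sqrt q-\pi_j\big).$$
Since $\pi_{2t-1}=\pi_{2t}$, substitution gives $\psi_i+\mathbb E_i\psi_{i+1}=g_i$. Also $\lambda_i=O(\sqrt q)$, and
$$\psi_i=-qA/2+\sqrt q\,(1-x_{i-2})+\lambda_i(1-x_{i-1})+O(q^{3/2}).\tag{5.2}$$

Insert these identities into $\mathbb E\sum_iz_i\mu_i$ using (5.1), and sum by parts. The expected slot profit equals
$$\Lambda+\frac{q^2\varepsilon}2\,\mathbb E\sum_i\chi m_ix_{i-1}+\mathbb E\sum_{\text{switches }i}\Big(m_i(-1)^i\psi_i-A(1-x_{i-1})\Big)+O(1),\tag{5.3}$$
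where $\Lambda$ does not depend on the dispatcher.

**Step 2: every switch is costly.** Condition also on the dispatcher's observations before slot $i$. If the server is free, its last occupied slot $j$, if there is one, had $x_j=1$. Each idle slot since then has conditional probability between $q(1-q)$ and $q$ of having $x=0$. There are three kinds of switch.

- *Slot $i-1$ was idle.* The switch is a rejection, and its term in (5.3) is $-\psi_i-A(1-x_{i-1})$. By (5.2), its conditional mean is at most $qA/2-qA+O(q^{3/2})$.
- *A customer occupied slots $i-2$ and $i-1$, and then left.* Here $x_{i-2}=0$ and $x_{i-1}=1$. The switch is a rejection, and its term is $-\psi_i=-\sqrt q+O(q)$.
- *Customer $i-1$ was admitted and left in slot $i-1$.* The switch is an admission, and its term is $\psi_i$, with $x_{i-1}=1$. Before slot $i-1$, the conditional probability of $x_{i-2}=0$ was at most $q$. The outcome then observed, early or late, has probability at least $1/3$ under every past. So the posterior probability is at most $3q$, and the term has mean $-qA/2+O(q^{3/2})$.

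Fix $q$ so small that all three means are at most $-qA/4$, and $q^2\le qA/8$.

The benchmark policy $\chi$ never switches. Also, $x_{2t-2}+x_{2t-1}\ge1$ for every $t$. Put $F=\#\{t\le N/2:m_{2t-1}\ne\chi\}$. Then $\sum_i\mathbf 1\{m_i\ne\chi\}x_{i-1}\ge F-\Sigma$. By (5.3), the regret averaged over the input is at least
$$\frac{qA}8\,\mathbb E\Sigma+q^2\varepsilon\,\mathbb EF-O(1).\tag{5.4}$$

**Step 3: learning $\chi$ requires switches.** Enlarge the recorded history by the values of the chain $(x_i)$ as they occur. Just after $m_{2t-1}$ is chosen, also record
$$\Omega_t=W_t+\varepsilon\chi m_{2t-1}.$$
Set $\Omega_0=m_{-1}=0$. Let $\mathbb P_\pm$ be the law of this history given $\chi=\pm1$. We bound the Kullback–Leibler divergence by the chain rule.

The increment $\Omega_t-\Omega_{t^-}$ equals $\xi_t+\varepsilon\chi(m_{2t-1}-m_{2t^--1})$. Its conditional law depends on $\chi$ only if these two values of $m$ differ. By Lemma 5.1, this happens for at most $H(\Sigma+1)$ indices $t$. Each contributes at most $(12H\cdot4\varepsilon)^2/2$, the bound for two Laplace laws shifted by at most $4\varepsilon$.

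The outcome of an occupied slot $i\in\{2t-1,2t\}$ depends on $(W,\chi)$ only if $x_{i-1}=1$. In that case $m_i=(-1)^i$, and the dependence is through $\Omega_t+\varepsilon\chi(m_i-m_{2t-1})$. So this outcome contributes only at a switch, and then contributes $O(\varepsilon^2)$. Since $\mathbb E_+\Sigma\le2\,\mathbb E\Sigma$,
$$\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)\le cH^3\varepsilon^2(\mathbb E\Sigma+1)=cHN^{-2/3}(\mathbb E\Sigma+1).$$

If the divergence exceeds $1/2$, then $\mathbb E\Sigma\ge cN^{2/3}/H-1$. Otherwise, Pinsker's inequality gives $\mathbb P[m_{2t-1}\ne\chi]\ge1/4$ for every $t$, so $\mathbb EF\ge\lfloor N/2\rfloor/4$. In both cases, (5.4) is at least $cN^{2/3}/H$ for large $N$. ∎

### 5.4. Proof of Theorem 2.3

We first force the dispatcher to idle. After that, it cannot tell whether it is synchronized with the benchmark.

**The inputs.** Choose units with $R=C=1$, and put
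$$\delta=\frac1{8H},\qquad\varepsilon=\frac1{12H^2},\qquad n_0=2\Big\lceil\frac{\delta\varepsilon N}{4096}\Big\rceil .$$
A *burst* consists of potential completions of types $1,3,2$, in this order. It moves a customer from phase $1$ to phase $3$. A customer already in phase $3$ departs, and her successor makes no progress. Each service therefore takes two bursts. Every slot contains at most one burst.

- A *slow* slot has length $4$, and its burst occurs at offsets $1,2,3$. Odd slow slots always contain a burst.
- A *fast* slot $i$ has length $\delta$, and its burst occurs at offsets $\delta/8,\ \delta\theta_i,\ 7\delta/8$. Here
$$\theta_i=\tfrac12+\tfrac14\big[W_i+\varepsilon\,\mathbf 1\{\text{the number of earlier bursts is even}\}\big].$$

The even slow slots and all fast slots are called *random*. Each contains a burst with probability $1/2$, independently of the other slots and of $W$.

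In input I, all slots are slow. In input II, the first $n_0$ slots are slow and the rest are fast. Outside an event of probability $N^{-2}$, every $3H$ consecutive fast slots contain a burst. Every service then lasts at most $20$, as required.

Let $\mathcal E$ be the event that the server is idle in some random slot among the first $n_0$. Its probability is the same under both inputs.

An occupied slow slot earns between $-4$ and $-1$. If $\mathbb P[\mathcal E]\le1/2$, the dispatcher therefore loses at least $n_0/4$ in expectation on input I, while threshold $0$ loses nothing. This proves the theorem in that case. From now on, assume $\mathbb P[\mathcal E]>1/2$ and use input II.

Threshold $1$ uses every burst, so its departures occur at even-numbered bursts. Call the dispatcher *out of step* if it has missed an odd number of bursts while idle. Its departures then occur at odd-numbered bursts. When $\max_{t\le N}|W_t|\le1/2$, each such departure in a fast slot costs an additional $\delta\varepsilon/4$. Let $d_i$ indicate a departure in slot $i$.

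**Lemma 5.2.** *For every fast slot $i\le N$,*
$$\mathbb P[\mathcal E,\ d_i=1,\ \text{out of step in slot }i]\ge\tfrac14\,\mathbb P[\mathcal E,\ d_i=1].$$

*Proof.* Partition $\mathcal E\cap\{d_i=1\}$ into events $\mathcal E_\tau$, where $\tau$ is the last idle random slot before $i$. On $\mathcal E_\tau$, the dispatcher is either in step in all fast slots of $(\tau,i]$, or out of step in all of them.

Fix $\tau$ and transform the input as follows. Reverse the presence or absence of the burst in slot $\tau$. Subtract $\varepsilon$ from each $\xi_t$ with $t^-\le\tau<t\le N$. The second operation lowers $W_t$ by $\varepsilon$ for $\tau<t\le N$, and leaves earlier values unchanged.

Take a sample path in $\mathcal E_\tau$ that is in step in slot $i$. Slot $\tau$ is not observed. In the later fast slots through $i$, the departures now occur at odd-numbered bursts, and the added $\varepsilon$ cancels the shift of $W$. By induction over slots, all observations and decisions through slot $i$ are unchanged. So the transformed path lies in $\mathcal E_\tau$ and is out of step.

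The transformation reverses a fair bit and, by Lemma 5.1, translates at most $H$ increments. It multiplies the density by at least $e^{-12H^2\varepsilon}=e^{-1}$. Thus the out-of-step part of $\mathcal E_\tau$ has probability at least $\mathbb P[\mathcal E_\tau]/(1+e)$. Sum over $\tau$. ∎

**The profit.** Let $v_i=1+\delta(\frac12-\frac14[W_i])\in[1,2]$. Apart from the out-of-step cost, fast slot $i$ earns $v_id_i-\delta z_i$.

If a fast slot is occupied, the next slot begins in phase $3$ with probability $1/2$, whatever the current phase. If it is idle, that probability is zero. Hence, given $W$ and the past at the start of slot $i$, the mean of $d_{i+1}$ is $z_i/4$. Therefore
$$\mathbb E\sum_{n_0<i\le N}(v_id_i-\delta z_i)=\mathbb E\sum_{n_0<i<N}z_i\Big(\frac{v_{i+1}}4-\delta\Big)+O(1).$$
Each coefficient on the right is at least $1/8$, and threshold $1$ has $z_i\equiv1$.

Let $Y$ count the idle slots with $n_0<i<N$, and let $Y'$ count the out-of-step departures in fast slots. The average regret against threshold $1$ is at least
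$$\tfrac18\mathbb EY+\tfrac14\delta\varepsilon\,\mathbb EY'-4n_0-O(H).$$
By Lemma 5.2, for large $N$,
$$\mathbb EY'\ge\frac1{16}\sum_{n_0<i<N}\mathbb P[\mathcal E,\ z_i=1]\ge\frac1{16}\Big(\frac N4-\mathbb EY\Big).$$
The average regret is thus at least
$$\frac{\delta\varepsilon N}{256}-4n_0-O(H)\ge\frac{\delta\varepsilon N}{512}-O(H).$$
Since $\delta\varepsilon=1/(96H^3)$, the theorem follows. ∎

## 6. Conclusions

Admission thresholds in Naor's queue can be learned at the square-root rate with no model for arrivals or services, and with any number of servers. Hidden potential departures cost at most logarithmic factors there. They raise the exponent of the regret to $2/3$ with two classes, and to $1$ with three service phases.

Several questions remain. The upper and lower bounds differ by powers of $\ln N$, and Algorithm 1 needs to know $D$ and $S$. It does not exploit Poisson input, on which the algorithm of Cohen, Subramanian and Zhang has much smaller regret. Theorem 2.2 allows arbitrary class thresholds, so it leaves open the case where a strictly larger reward must receive at least as large a threshold. The case of exactly two service phases is also open.

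## References

- Adler S, Moharrami M, Subramanian V (2022). Learning to admit optimally in an M/M/k/k+N queueing system with unknown service rate. arXiv:2202.02419.
- Anselmi J, Gaujal B, Rebuffi LS (2023). Learning optimal admission control in partially observable queueing networks. arXiv:2308.02391.
- Arora R, Dekel O, Tewari A (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*.
- Arora R, Marinov TV, Mohri M (2019). Bandits with feedback graphs and switching costs. *NeurIPS*.
- Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Cesa-Bianchi N, Cesari T, Colomboni R, Esposito E, Fusco F, Koren T (2026). The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851.
- Cohen A, Subramanian VG, Zhang Y (2024). Learning-based optimal admission control in a single server queuing system. *Stochastic Systems* 14. arXiv:2212.11316.
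- Dekel O, Ding J, Koren T, Peres Y (2014). Bandits with switching costs: $T^{2/3}$ regret. *STOC*.
- Dwork C, Naor M, Pitassi T, Rothblum GN (2010). Differential privacy under continual observation. *STOC*.
- Feige U, Koren T, Tennenholtz M (2014). Chasing ghosts: competing with stateful policies. *FOCS*.
- Fiat A, Mansour Y, Nadav U (2008). Competitive queue management for latency sensitive packets. *SODA*.
- Hassin R (1985). On the optimality of first come last served queues. *Econometrica* 53.
- Herbster M, Warmuth MK (1998). Tracking the best expert. *Machine Learning* 32.
- Karlin AR, Manasse MS, McGeoch LA, Owicki S (1994). Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11.
- Knudsen NC (1972). Individual and social optimization in a multiserver queue with a general cost-benefit structure. *Econometrica* 40.
- Lee J, Kim C (2026). A parameter-free best-of-both-worlds policy for queueing bandits. arXiv:2611.02431.
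- Liang Q, Modiano E (2018). Network utility maximization in adversarial environments. arXiv:1712.08672.
- Lugosi G, Markakis MG, Neu G (2017). On the hardness of inventory management with censored demand data. arXiv:1710.05739.
- Naor P (1969). The regulation of queue size by levying tolls. *Econometrica* 37.
- Weber L, Bušić A, Zhu J (2024). Reinforcement learning and regret bounds for admission control. arXiv:2406.04766.
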